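\documentclass[english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\softO}{\widetilde{O}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\tF}{\widetilde{\mathbf{F}}}
\newcommand{\tG}{\widetilde{\mathbf{G}}}
\newcommand{\tP}{\widetilde{\mathbf{P}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\Kry}{Kry}
\DeclareMathOperator{\diag}{diag}
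\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Backward stable eigenvalues and eigenvectors of a polynomial matrix at nearly the cost of one product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an $n\times n$ complex polynomial matrix $\bF$ of degree $d$ and norm at most $1$, we give a Monte Carlo algorithm that returns $nd$ numbers and $nd$ vectors which are exactly the eigenvalues and eigenvectors of one polynomial matrix of degree $d$ within distance $2^{-b}$ of $\bF$. It uses $\softO(n^{\omega}db)$ bit operations, where $\omega>2$ is a feasible exponent for matrix multiplication and $\softO$ hides logarithmic factors. This is also the bound for multiplying two such matrices with $b$-bit coefficients.
\end{abstract}
\maketitle

\section{Introduction}

Let $\bF=F_0+F_1x+\dots+F_dx^d\in\CC[x]^{n\times n}$, scaled so that $\|\bF\|:=\sum_j\|F_j\|_2\le1$. The roots of $\det\bF$ are the \emph{eigenvalues} of $\bF$, and a nonzero $v$ with $\bF(\lambda)v=0$ is an \emph{eigenvector}. We give a randomized algorithm that finds all eigenvalues and eigenvectors, with backward error $2^{-b}$, in
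\[
\softO(n^{\omega}d\,b)
\]
bit operations. More precisely, with high probability it returns pairs $(\lambda_i,v_i)$, $1\le i\le nd$, for which there is a single $\bG$ of degree $d$ with
\[
\|\bG-\bF\|\le2^{-b},\qquad \det\bG=c\prod_{i=1}^{nd}(x-\lambda_i),\quad c\neq0,\qquad \bG(\lambda_i)v_i=0 .
\]
Nothing is assumed about the conditioning of $\bF$ or the multiplicities of its eigenvalues. Throughout, $\softO$ hides powers of $\log(2ndb)$, and $\omega\in(2,3]$ is a constant such that $n\times n$ matrices of $p$-bit integers can be multiplied in $\softO(n^\omega p)$ bit operations.

Over an abstract field, the determinant of a polynomial matrix costs $\softO(n^\omega d)$ operations. Giorgi, Jeannerod and Villard \cite{GJV} showed this for generic input, Storjohann \cite{Sto} with randomization, and Zhou and Labahn \cite{ZL} deterministically (see also \cite{LNZ}). These results do not give the roots of the determinant at a comparable bit cost. If $\bF$ has $b$-bit coefficients, those of $\det\bF$ have about $nb$ bits. Running these algorithms modulo enough primes takes $\softO(n^{\omega+1}db)$ bit operations, before any root or eigenvector has been found.

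Numerical methods usually pass to a pencil of dimension $nd$. Aurentz et al.\ \cite{AMRVW} use the structure of this pencil to obtain a backward stable method with $O(n^3d^2)$ floating point operations, provided the iteration converges at the usual rate. For a single $n\times n$ matrix, Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS} gave a randomized diagonalization algorithm with exponent $\omega$. Their bounds amount to $\softO(n^\omega b^6)$ bit operations. Demmel, Dumitriu and Schneider \cite{DDS} extended it to pencils, which gives $\softO((nd)^\omega b^2)$ exact arithmetic operations for our problem. The working precision has since been lowered for Hermitian matrices \cite{Shah} and, at cubic cost, for the Schur form \cite{Col}. In the scalar case $n=1$, Pan \cite{Pan} factors a polynomial in $\softO(d(d+b))$ bit operations, and Moroz \cite{Mor} isolates well conditioned roots in time softly linear in $d$. We know of no earlier bound that has exponent $\omega$ in $n$ and is softly linear in $d$. The softly linear dependence on $b$ appears to be new even for diagonalizing a single non-Hermitian matrix (Corollary \ref{cor:matrix}).

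Our starting point is the elimination step of \cite{GJV,ZL}, where a kernel basis lowers the dimension of a polynomial matrix by a factor $K$ and raises its average degree by the same factor. We prove a numerical version of this step. It preserves the eigenvalues approximately, and it raises the \emph{precision} by only a factor $O(K)$ as well. The cost of a product thus changes by a factor $O(K^{2-\omega})$, and we can afford to continue down to a scalar polynomial. Villard \cite{Vil} recently used a similar balance between dimension and truncation order for division-free determinants. There the data remain exact from one level to the next, whereas we round at every level and need the eigenvalues to survive. The key is a quantitative form of the degree bound for kernel bases (Lemma \ref{lem:kernel}). It bounds the condition number of a random block Krylov matrix with blocks of size $k$ in terms of the $k$-th root of the derivative of the determinant at its roots. The bounds of Peng and Vempala \cite{PV} and Nie \cite{Nie} for such matrices lose a power of the eigenvalue gap for every block, which here would cost another factor of the degree.

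The roots of the final scalar polynomial include approximations of all the eigenvalues, along with extraneous values. They tell us in advance where to cut the spectrum, so that each cut takes only logarithmically many Newton steps. The same Krylov bound lets us perform the cuts on short sequences of small matrices. This removes the extraneous values and produces the eigenvectors.

Several ingredients are borrowed. The random perturbation follows \cite{BKMS,BGKS}, and the reduction of large degrees is due to Moroz \cite{Mor}. Projected moments and block Hankel matrices are used as in block Wiedemann algorithms \cite{KV} and contour integral eigensolvers \cite{Beyn}. The Newton iteration for the sign function goes back to Roberts \cite{Rob}.

Section \ref{sec:prelim} collects what we need on scalar polynomials, random perturbations and block Hankel systems. Section \ref{sec:rec} develops the algorithm and bounds its cost. Section \ref{sec:concl} lists some open questions.

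\section{Preliminaries}\label{sec:prelim}

For vectors and constant matrices $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\dots\ge\smin$ are the singular values. The norm of a polynomial matrix is the sum of the norms of its coefficients. A matrix or polynomial matrix is \emph{Gaussian} if its scalar coefficients are independent standard complex normal variables.

We fix $\ell=c_0\lceil\log_2(2ndb)\rceil$ for a large constant $c_0$. All dimensions, degrees and list lengths below are bounded by a polynomial in $ndb$ that does not depend on $c_0$, so we may take them to be at most $2^{\ell/10}$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $2^{-\ell}$ times such a polynomial. Constants hidden in expressions like $2^{O(\beta)}$ are absolute, and the algorithm uses fixed upper bounds for them.

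Gaussian variables are exact complex numbers whose bits are generated on demand. With high probability each has modulus at most $2^\ell$, and $p$ of its bits cost $\softO(p)$ bit operations. By Kronecker substitution, a product of $m\times m$ matrices of degree $D$ with $p$-bit coefficients costs $\softO(m^\omega Dp)$.

We often use Rouch\'e's theorem in the following form. If $\|\bP(z)-\bG(z)\|<\smin(\bP(z))$ on a circle, then $\det\bP$ and $\det\bG$ have equally many roots inside it. Indeed, no matrix on the segment from $\bP$ to $\bG$ is singular on the circle.

\subsection{Scalar Polynomials}

We quote two results. In both, the input coefficients are read only to the precision needed.

\begin{thm}[Pan \cite{Pan}]\label{thm:pan}
Let $f$ be monic of degree $D$ with all roots in the unit disk, and let $p\ge D\log_2(2D)$. Numbers $z_1,\dots,z_D$ with $\|f-\prod_i(x-z_i)\|\le2^{-p}\|f\|$ can be computed in $\softO(Dp)$ bit operations.
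\end{thm}

\begin{thm}[Moroz \cite{Mor}]\label{thm:moroz}
Let $d\ge1$, $p\ge\log_2(2d)$ and $D=\min(d,p+1)$. There are $O(d/D)$ explicit maps $x\mapsto c_j+\rho_jx$, depending only on $d$ and $p$, with $\Omega(1/d)\le\rho_j\le1$, under which the images of the closed unit disk cover that disk, and which have the following property. Given $f$ of degree at most $d$ with $\|f\|\le1$, one can compute polynomials $g_j$ of degree at most $D$, with $O(p)$-bit coefficients and
\[
\|f(c_j+\rho_jx)-g_j(x)\|\le2^{-p},
\]
in a total of $\softO(dp)$ bit operations.
\end{thm}

\subsection{Separated Matrices}

Let $\lambda_i$ be a simple root of $\det\bP$. Near $\lambda_i$ we have $\bP(z)^{-1}=R_i/(z-\lambda_i)+C_i+O(z-\lambda_i)$. The \emph{residue} has the form $R_i=v_iy_i^T$, where $\|v_i\|=1$, $\bP(\lambda_i)v_i=0$ and $y_i^T\bP(\lambda_i)=0$. Comparing constant terms in $\bP^{-1}\bP=I$ gives
\begin{equation}\label{eq:laurent}
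R_i\bP'(\lambda_i)+C_i\bP(\lambda_i)=I,\qquad\text{hence}\qquad y_i^T\bP'(\lambda_i)v_i=1 .
\end{equation}
Therefore the polynomial row vector
\begin{equation}\label{eq:dual}
\bp_i(x)=y_i^T\bP(x)/(x-\lambda_i)\qquad\text{satisfies}\qquad \bp_i(\lambda_j)v_j=\delta_{ij}.
\end{equation}
If $|\lambda_i|\le1$, its norm is at most $\|R_i\|\,\|\bP\|\deg\bP$.

\begin{defn}
An $m\times m$ matrix $\bP$ of degree $D\ge1$ is \emph{$\beta$-separated} if
\begin{enumerate}
\item $\beta\ge D\ell$ and $\|\bP\|\le2^\beta$;
\item $\bP$ has $mD$ eigenvalues in the unit disk, at mutual distances at least $2^{-\beta}$;
\item all residues have norm at most $2^\beta$.
\end{enumerate}
\end{defn}

The leading coefficient $P_D$ of such a matrix is invertible, and $\bP(z)^{-1}=\sum_iR_i/(z-\lambda_i)$.

\begin{lem}\label{lem:product}
Let $\bP$ be $\beta$-separated of dimension $m$. For every set $S$ of indices of eigenvalues and every $i\in S$, we have $\prod_{j\in S\setminus\{i\}}|\lambda_i-\lambda_j|\ge2^{-O(m\beta)}$.
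\end{lem}

\begin{proof}
At $z=\lambda_i+2^{-\beta-1}$ we have $\|\bP(z)^{-1}\|\le2^{O(\beta)}$. Hence $\prod_j|z-\lambda_j|=|\det\bP(z)/\det P_D|\ge2^{-O(m\beta)}$. Now use $|z-\lambda_j|\le\frac32|\lambda_i-\lambda_j|\le3$ for $j\ne i$, and $mD\le m\beta$.
\end{proof}

\begin{example}
The factor $m$ in the exponent is unavoidable. Let $\bP=xI-\diag(\gamma,2\gamma,\dots,m\gamma)$ with $\gamma=2^{-\beta}$. Its eigenvalues are determined to $\beta$ bits by $O(\beta)$ bits of its coefficients. The constant coefficient of $\det\bP$ is $\pm m!\,\gamma^m$, however, so the determinant must be known to about $m\beta$ bits for the same purpose. Precision has to grow as the dimension falls. \qed
\end{example}

A small random perturbation separates the eigenvalues. To see this we need two estimates for $A=A_0+\epsilon E$, where $A_0$ is fixed and $E$ is an $m\times m$ Gaussian matrix:
\begin{equation}\label{eq:smallball}
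\Pr[\smin(A)\le t]\le m^2(t/\epsilon)^2,\qquad \Pr[\sigma_{m-1}(A)\le t]\le m^6(t/\epsilon)^8\quad(m\ge2).
\end{equation}
In the first event, some column is within $t\sqrt m$ of the span of the others. In the second, $A$ has norm at most $t$ on a plane. Pivoting on a largest $2\times2$ minor gives a basis of this plane that has entries of modulus at most $1$ and contains a $2\times2$ identity matrix. So two columns are each within $t\sqrt m$ of the span of the other $m-2$. Union bounds over the columns give \eqref{eq:smallball}.

\begin{lem}\label{lem:circle}
Let $\bG$ be a random square polynomial matrix, $\Gamma$ a circle of radius at most $1$, and $M\ge2^\ell$. Suppose that $\Pr[\smin(\bG(z))\le t]\le Mt^2$ for all $z\in\Gamma$ and $t>0$, and that w.h.p.\ $\|\bG'\|\le M$ on $\Gamma$. Then w.h.p.\ $\smin(\bG(z))\ge M^{-3}$ for all $z\in\Gamma$.
\end{lem}

\begin{proof}
Let $t=M^{-3}$ and take $O(M/t)$ points of $\Gamma$ with spacing at most $t/M$. The probability that $\smin\le2t$ at one of them is $O(M^2t)=O(2^{-\ell})$.
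\end{proof}

The next lemma adapts the area argument of \cite{BKMS} and the gap argument of \cite{BGKS} to polynomial matrices.

\begin{lem}\label{lem:shatter}
Let $\bP$ be $m\times m$ of degree at most $D$, where $D\ge1$. Let $\beta\ge\ell$, $\|\bP\|\le2^\beta$ and $2^{-\beta}\le\epsilon\le1$. Put $\tP=\bP+\epsilon\bE$ with $\bE$ Gaussian of degree $D$. Then w.h.p.\ $\tP$ has $mD$ distinct eigenvalues, and for some $\kappa=2^{O(\beta)}$:
\begin{enumerate}
\item $\|\tP(z)^{-1}\|\le\kappa$ on the unit circle;
\item the eigenvalues in the unit disk have residues of norm at most $\kappa$, and are at distance at least $1/\kappa$ from each other and from the unit circle;
\item $\|\tP(z)^{-1}-\sum_{|\lambda_i|<1}R_i/(z-\lambda_i)\|\le\kappa$ on the closed unit disk.
\end{enumerate}
\end{lem}

\begin{proof}
Almost surely $\det\tP$ is squarefree of degree $mD$, since this is a nonempty Zariski open condition. With high probability $\tP'$ and $\tP''$ are bounded by $2^{O(\beta)}$ on the closed disk. Lemma \ref{lem:circle} and \eqref{eq:smallball} give (1), and with it the distance to the circle.

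By \eqref{eq:smallball}, the set of $z$ in the disk with $\smin(\tP(z))\le t$ has expected area at most $\pi m^2t^2/\epsilon^2$. As $t\to0$, its area divided by $t^2$ has lower limit at least $\pi\sum_{|\lambda_i|<1}\|R_i\|^2$. By Fatou's lemma this sum has expectation at most $m^2/\epsilon^2$. Markov's inequality now bounds the residues, and (3) follows from the maximum principle.

Let $M=2^{O(\beta)}$ bound the residues and the two derivatives. If $m\ge2$, apply the second estimate in \eqref{eq:smallball} on a grid of mesh $t/M$. This shows that w.h.p.\ $\sigma_{m-1}(\tP(z))\ge t$ throughout the disk, for some $t=2^{-O(\beta)}$. Suppose $\lambda_i,\lambda_j$ lie in the disk at distance $\gamma\le1/(2M^2)$, and put $\varphi=y_i^T\tP'(\lambda_i)$. Then $\varphi v_i=1$. Expanding $y_i^T\tP(\lambda_j)v_j=0$ about $\lambda_i$ gives $|\varphi v_j|\le M^2\gamma\le1/2$. Thus for all scalars $s,s'$,
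\[
\|sv_i+s'v_j\|\ge\max\Big(\big||s|-|s'|\big|,\ \frac{|s|-|s'|/2}{M^2}\Big)=\Omega\Big(\frac{|s|+|s'|}{M^{2}}\Big).
\]
This is impossible for $m=1$. For $m\ge2$ it gives $t\le\sigma_{m-1}(\tP(\lambda_i))=O(M^3\gamma)$, so $\gamma\ge2^{-O(\beta)}$.
\end{proof}

When the degree is small compared with the precision, a change of variable moves all the eigenvalues into the disk.

\begin{lem}\label{lem:separate}
Let $\bP$ be $m\times m$ of degree at most $D$, where $D\ge1$, with dyadic $O(\beta)$-bit coefficients, $\|\bP\|\le2^\beta$ and $\beta\ge D\ell$. Let $\tP=\bP+2^{-\beta-2\ell}\bE$ with $\bE$ Gaussian of degree $D$. Let $a$ be a uniformly random multiple of $2^{-\ell}$ in $[0,1)$, and let $r=2^{-\ell-2}$. Then w.h.p.\ $\|\tP-\bP\|\le2^{-\beta}$ and
\[
\widehat\bP(y)=y^D\,\tP(a+r/y)
\]
is $O(\beta)$-separated. Its eigenvalues are the numbers $r/(\lambda-a)$ for the eigenvalues $\lambda$ of $\tP$, with the same eigenvectors. For any $p\ge\beta$, its coefficients can be computed to $p$ bits in $\softO(m^2Dp)$ bit operations.
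\end{lem}

\begin{proof}
Each eigenvalue of $\tP$ is within $r$ of at most one possible value of $a$. So w.h.p.\ all eigenvalues of $\widehat\bP$ lie in the unit disk. For fixed $a$, the substitution is a linear map on coefficients, and both it and its inverse have norm $2^{O(D\ell)}$. Hence $\widehat\bP$ is distributed as $\bP_1+\epsilon\bE_1$, where $\epsilon=2^{-O(\beta)}$, $\bE_1$ is Gaussian, and $\bP_1$ is independent of $\bE_1$ and w.h.p.\ has norm $2^{O(\beta)}$. Apply Lemma \ref{lem:shatter} conditionally on $\bP_1$. The coefficients are obtained from $m^2$ fast Taylor shifts on numbers of $O(p+D\ell)$ bits.
\end{proof}

Every separated matrix in our algorithm comes from Lemma \ref{lem:separate}. We may therefore assume that its coefficients are available to any precision at this cost.

\subsection{Block Hankel Systems}

The next lemma combines known techniques: the recursion of Morf \cite{Morf} and Bitmead and Anderson \cite{BA}, the passage to Cauchy-like form \cite{GKO}, and the error analysis of recursive inversion in \cite{DDH}. We include a proof because we need the bit cost.

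\begin{lem}\label{lem:solve}
Let $\cH$ be block Hankel with $L\times L$ blocks of size $k\times k$, and let $B$ be $kL\times k$. Suppose both have norm at most $2^p$, where $p\ge\ell$, and let $2^{-p}\le\epsilon\le1$. From $O(p)$-bit approximations of the data, $(\epsilon^2I+\cH\cH^*)^{-1}B$ can be computed to within $2^{-p}$ in $\softO(k^\omega Lp)$ bit operations.
\end{lem}

\begin{proof}
The answer is a $2^{O(p)}$-Lipschitz function of the data, so we may treat the approximations as exact. Reverse the block columns of $\cH$ to get a block Toeplitz matrix $T$, and put
\[
M=\begin{bmatrix}\epsilon I&T\\-T^*&\epsilon I\end{bmatrix}.
\]
The leading block of $M^{-1}$ is $\epsilon(\epsilon^2I+\cH\cH^*)^{-1}$, and $M+M^*=2\epsilon I$. After interleaving its two halves, $M$ is block Toeplitz with blocks of size $2k$.

Let $Z$ be the cyclic block shift with its corner block multiplied by $1/2$. Then $M-ZMZ^*$ vanishes outside its first block row and column. Also $Z=WXW^{-1}$, where $W$ is a diagonally scaled block Fourier matrix with $\|W^{\pm1}\|\le2$, and $X$ has diagonal blocks $x_jI$ with $x_j=2^{-1/L}e^{2\pi\mathrm{i}j/L}$. Let $Y$ have diagonal blocks $\bar x_j^{-1}I$. The matrix $C=W^{-1}MW^{-*}$ then satisfies
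\[
XC-CY=GH,\qquad C+C^*\succeq(\epsilon/2)I ,
\]
where the \emph{generator} $(G,H)$ has inner dimension $4k$ and is found by fast Fourier transforms. The blocks of $C$ are $G_iH_j/(x_i-\bar x_j^{-1})$. The denominators have modulus at least $1/L$, and their reciprocals form a diagonal matrix times a Toeplitz matrix. So a submatrix of $C$ on at most $L'$ consecutive block rows and columns can be multiplied by $O(k)$ vectors using $O(L')$ products of size $O(k)$ and $O(k^2)$ convolutions of length $O(L')$. The same holds for $C^{-1}$ once its generator is known, because $C^{-1}X-YC^{-1}=(C^{-1}G)(HC^{-1})$.

We compute $(C^{-1}G,HC^{-1})$ recursively. Split $C$ into halves and treat $C_{11}$ first. Then treat its Schur complement, which has the generator
\begin{equation}\label{eq:schur}
\big(G_2-C_{21}C_{11}^{-1}G_1,\ \ H_2-H_1C_{11}^{-1}C_{12}\big).
\end{equation}
The block inversion formula gives the result with $O(1)$ more structured products. A single block is inverted by the same recursion with dense products. The height of the recursion is $O(\log(2kL))$, and at precision $p'$ it costs $\softO(k^\omega Lp')$.

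Every matrix inverted in the exact recursion is a Schur complement in a principal submatrix of $C$. It inherits the lower bound on the Hermitian part, and its generator arises from $(G,H)$ by one application of \eqref{eq:schur}. So all exact intermediate quantities have norm $2^{O(p)}$, uniformly in the depth. The exact maps computed by the calls and by the products are therefore $2^{O(p)}$-Lipschitz within distance $2^{-O(p)}$ of their exact inputs.

Let $u$ bound the error of one product. Let $e_t$ bound the error of a call of height $t$, measured against the exact answer for the input that it actually receives. Then $e_t\le2^{O(p)}(e_{t-1}+u)$. If the input of this call is at distance $\delta$ from the exact one, the inputs of its two subcalls are at distance at most $2^{O(p)}(\delta+e_{t-1}+u)$ from theirs. All errors are thus at most $2^{O(p\log(2kL))}u$, and $p'=O(p\log(2kL))$ suffices.
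\end{proof}

We shall apply Lemma \ref{lem:solve} repeatedly to singular systems with inexact data. It is important that each application loses only an additive number of bits.

\begin{lem}\label{lem:consistent}
Let $\cH$ and $B$ have the shapes above and norm at most $2^\alpha$, where $\ell\le\alpha\le p$. Suppose that $\cH Q=B$ has a solution of norm at most $2^\alpha$. From the entries of $\cH$ and $B$ to within $\epsilon=2^{-p}$ one can compute, in $\softO(k^\omega Lp)$ bit operations, a matrix $Q$ with $\|Q\|\le2^{O(\alpha)}$ and $\|\cH Q-B\|\le2^{O(\alpha)}\epsilon$.
\end{lem}

\begin{proof}
Let $\cH_1,B_1$ be the approximations, with $\cH_1$ block Hankel. The matrix $Q=\cH_1^*(\epsilon^2I+\cH_1\cH_1^*)^{-1}B_1$ minimizes $\|\cH_1Q-B_1\|_F^2+\epsilon^2\|Q\|_F^2$. Substituting the exact solution shows that the minimum is at most $2^{O(\alpha)}\epsilon^2$. Both bounds follow. Compute $Q$ to within $\epsilon$ by Lemma \ref{lem:solve}, with $\cH_1$ and $B_1$ as exact data.
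\end{proof}

\section{Recursive Computation}\label{sec:rec}

We first solve the problem for separated matrices. Arbitrary input is reduced to this case in Section \ref{sec:cost}.

\subsection{Random projections}

Given points $\lambda_i$ and vectors $u_i\in\CC^k$, let $\Kry_L(u)$ be the matrix whose $i$-th column stacks $u_i,\lambda_iu_i,\dots,\lambda_i^{L-1}u_i$. We identify a row of length $kL$ with a polynomial row vector $\bp$ of degree less than $L$, so that $\bp\cdot\Kry_L(u)=(\bp(\lambda_i)u_i)_i$. Let $A_L(z)$ be the $kL\times k$ matrix that stacks $I,zI,\dots,z^{L-1}I$, so that $\bp\cdot A_L(z)=\bp(z)$.

Counting dimensions shows that $s$ conditions $\bp(\lambda_j)u_j=0$ have a nonzero solution of degree at most $s/k$. We need an approximate solution of comparable degree that is not too small at one further point.

\begin{lem}\label{lem:kernel}
Let $z,\lambda_1,\dots,\lambda_s$ lie in the closed unit disk, let $u_1,\dots,u_s\in\CC^k$, and let $L\ge\max(1,4s/k)$ be an integer. Suppose that $\alpha\ge\max(L,\log_2(s+1))$ satisfies
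\[
\|u_j\|\le2^\alpha\quad\text{for all }j,\qquad\prod_j|z-\lambda_j|\ge2^{-k\alpha}.
\]
Then for every $0<\eta\le2^{-15\alpha}$ there is a row $\bp$ of degree less than $L$, whose coefficient vector has norm at most $1/\eta$, such that
\[
\|\bp(z)\|\ge1/k,\qquad\sum_j|\bp(\lambda_j)u_j|^2\le\eta^2 .
\]
\end{lem}

\begin{proof}
Write $\cU=\Kry_L(u)$ and $A=A_L(z)$. Let $C\in\CC^{s\times k}$ minimize $\|A-\cU C\|_F^2+\eta^4\|C\|_F^2$. Let $\mu^2$ be the minimum, and put $E=A-\cU C$. The normal equations are $\cU^*E=\eta^4C$, and they give $\tr(E^*A)=\mu^2$. Hence $P=E^*/\mu^2$ satisfies
\[
\tr(PA)=1,\qquad\|P\|_F\le1/\mu,\qquad\|P\cU\|_F=\eta^4\|C\|_F/\mu^2\le\eta^2/\mu .
\]
If $\mu\ge\eta$, one of the $k$ rows of $P$ has the required properties.

Suppose instead that $\mu<\eta$. Then $\|E\|_F<\eta$ and $\|C\|_F<1/\eta$. Let $c_j$ be the rows of $C$, and consider the $k\times k$ power series
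\[
e(t)=\frac{I}{1-zt}-\sum_j\frac{u_jc_j}{1-\lambda_jt}.
\]
Its first $L$ coefficients are the blocks of $E$, so they have norm at most $\eta$. All its coefficients have norm at most $1+s2^\alpha/\eta\le2^{2\alpha}/\eta$. Put $\tau=\eta^{2/L}\le1/2$. On $|t|=\tau$ we get $\|e(t)\|\le2\eta+2^{2\alpha+1}\eta$, and hence $\|(1-zt)e(t)\|\le2^{5\alpha}\eta$.

Let $U=[u_1,\dots,u_s]$. By Sylvester's determinant identity,
\[
q(t):=\det\big((1-zt)e(t)\big)\prod_j(1-\lambda_jt)=\det\big(\diag(1-\lambda_jt)-(1-zt)CU\big).
\]
The right side shows that $q$ is a polynomial of degree at most $s$, and that $x^sq(1/x)$ takes the value $\prod_j(z-\lambda_j)$ at $x=z$. The left side shows that $|q(t)|\le2^s(2^{5\alpha}\eta)^k$ on $|t|=\tau$. Since $s\le kL/4$, we have $\tau^{-s}\le\eta^{-k/2}$ and $(s+1)2^s\le2^{k\alpha}$. Cauchy's estimate for the coefficients of $q$ now gives
\[
2^{-k\alpha}\le\prod_j|z-\lambda_j|\le\|q\|\le(s+1)\,\tau^{-s}\,2^s(2^{5\alpha}\eta)^k\le2^{6k\alpha}\eta^{k/2}.
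\]
Thus $\eta\ge2^{-14\alpha}$, a contradiction.
\end{proof}

Now let $\bP$ be $\beta$-separated of dimension $m$ and degree $D$, with residues $v_iy_i^T$. Let $1\le k\le m$, and let $\bX$ and $\bZ$ be Gaussian of degree $D-1$ and of sizes $k\times m$ and $m\times k$. Define
\begin{equation}\label{eq:uw}
u_i=\bX(\lambda_i)v_i,\qquad w_i^T=y_i^T\bZ(\lambda_i).
\end{equation}
With high probability these vectors have norm $2^{O(\beta)}$.

\begin{lem}\label{lem:krylov}
Let $S$ be a nonempty set of indices of eigenvalues, chosen independently of $\bX$ and $\bZ$, and let $L\ge4|S|/k$. Suppose that $\alpha\ge\max(\beta,L)$ and $\prod_{j\in S\setminus\{i\}}|\lambda_i-\lambda_j|\ge2^{-k\alpha}$ for all $i\in S$. Then w.h.p.\ the matrices $\Kry_L((u_i)_{i\in S})$ and $\Kry_L((w_i)_{i\in S})$ have left inverses of norm $2^{O(\alpha)}$.
\end{lem}

\begin{proof}
By \eqref{eq:dual}, $\smin(\Kry_D(v))\ge\sigma$ for some $\sigma=2^{-O(\beta)}$. The matrix with columns $u_i$ is the coefficient matrix of $\bX$ times $\Kry_D(v)$. So, conditionally on all $u_j$ with $j\ne i$, the coordinates of $u_i$ are independent complex normal variables of variance at least $\sigma^2$.

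For each $i\in S$, apply Lemma \ref{lem:kernel} to $z=\lambda_i$ and the pairs $(\lambda_j,u_j)$ with $j\in S\setminus\{i\}$. Use a constant multiple of $\alpha$, and take $\eta=2^{-O(\alpha)}$ small enough for that lemma and for $\eta\sqrt{|S|}\le\sigma2^{-\ell}/(2k)$. The resulting row $\bp_i$ is determined by the $u_j$ with $j\neq i$. Hence w.h.p.\ $|\bp_i(\lambda_i)u_i|\ge\sigma2^{-\ell}/k$. The off-diagonal part of $[\bp_i(\lambda_j)u_j]_{i,j\in S}$ has norm at most half this bound, so this matrix has an inverse of norm $2^{O(\beta)}$. Multiplying that inverse by the matrix with rows $\bp_i$ gives the first left inverse. The second is obtained in the same way from $\bP^T$.
\end{proof}

The algorithm does not know the vectors \eqref{eq:uw}, but it can compute their \emph{moments}.

\begin{lem}\label{lem:moments}
Let $T\ge D$ and $p\ge\beta$. The matrices $\sum_i\lambda_i^ju_iw_i^T$ and $\sum_i\lambda_i^jv_iw_i^T$, for $0\le j<T$, can be computed to within $2^{-p}$ in $\softO(m^\omega Tp)$ bit operations.
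\end{lem}

\begin{proof}
They are the coefficients of $x^{-j-1}$ in the expansions of $\bX\bP^{-1}\bZ$ and $\bP^{-1}\bZ$ at infinity. The coefficients of $\bP^{-1}$, starting with $P_D^{-1}$, are sums $\sum_i\lambda_i^jR_i$. They therefore have norm $2^{O(\beta)}$. Approximate $P_D^{-1}$ by $P_D^*(\epsilon^2I+P_DP_D^*)^{-1}$ for small $\epsilon$, using Lemma \ref{lem:solve} with one block. Then use Newton's iteration for inverting power series. Each of its $O(\log(2T))$ steps multiplies the error by $2^{O(\beta)}$, so precision $\softO(p)$ suffices.
\end{proof}

\subsection{Reducing the dimension}

The next lemma is the numerical elimination step.

\begin{lem}\label{lem:compress}
Let $\bP$ be $\beta$-separated of dimension $m$ and degree $D$. Let $1\le k\le m$, $K=m/k$ and $L=\lceil4KD\rceil$. There is $\beta'=O(K\beta)$, with $\beta'\ge L\ell$, for which the following holds. In $\softO(K^2m^\omega D\beta)$ bit operations one can compute a $k\times k$ matrix $\tG$ of degree at most $L$, with dyadic $O(\beta')$-bit coefficients, such that w.h.p.
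\begin{enumerate}
\item $\|\tG\|\le2^{\beta'}$;
\item every matrix of degree at most $L$ within $2^{-\beta'}$ of $\tG$ has an eigenvalue within $2^{-4\beta}$ of each eigenvalue of $\bP$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{lem:product}, Lemma \ref{lem:krylov} applies to the set of all eigenvalues with some $\alpha=O(K\beta)$. So there are rows $\bp_j$ of degree less than $L$ and norm $2^{O(\alpha)}$ with $\bp_j(\lambda_i)u_i=\delta_{ij}$. Put $\cU=\Kry_{L+1}(u)$ and $\cW=\Kry_{L+1}(w)$. The block Hankel matrix of moments $\cH=\cU\cW^T$ has the same left kernel as $\cU$, and its nonzero singular values are at least $2^{-O(\alpha)}$. Let $\Pi$ be the orthogonal projector onto this kernel.

Let $R$ be a $k\times k(L+1)$ Gaussian matrix, and let $\bG$ be the polynomial matrix with coefficient matrix $R\Pi$. Then $\bG(\lambda_i)u_i=0$ and $u_i\neq0$, so every $\lambda_i$ is a root of $\det\bG$. With high probability $\|\bG\|\le2^{O(\ell)}$.

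Let $z$ lie on the circle $\Gamma_i$ of radius $2^{-4\beta}$ about $\lambda_i$. The matrix
\[
\mathbf{B}(x)=I-(x-z)\sum_j\frac{u_j\,\bp_j(x)}{\lambda_j-z}
\]
has degree at most $L$ and norm $2^{O(\alpha)}$. It satisfies $\mathbf{B}(z)=I$ and $\mathbf{B}(\lambda_j)u_j=0$ for all $j$. Its coefficient matrix is therefore a left inverse of $\Pi A_{L+1}(z)$. It follows that $\bG(z)=R\,\Pi A_{L+1}(z)$ is a $k\times k$ Gaussian matrix times a fixed matrix with smallest singular value at least $2^{-O(\alpha)}$. Evaluation at $|z|\le2$ multiplies norms by at most $2^L\le2^\alpha$. By \eqref{eq:smallball} and Lemma \ref{lem:circle}, w.h.p.\ $\smin(\bG(z))\ge2^{-O(\alpha)}$ on all the circles $\Gamma_i$. By Rouch\'e's theorem, (2) holds for any $\tG$ within $2^{-\beta'}$ of $\bG$, if $\beta'$ is a large enough multiple of $K\beta$.

Finally, $\|\Pi-\epsilon^2(\epsilon^2I+\cH\cH^*)^{-1}\|\le2^{O(\alpha)}\epsilon^2$. Take $\epsilon=2^{-O(\beta')}$. Lemmas \ref{lem:moments} and \ref{lem:solve} then give $\tG$ in $\softO(m^\omega L\beta')$ bit operations.
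\end{proof}

The matrix $\tG$ may have up to five times as many eigenvalues as $\bP$, and each step also loses a constant factor in the precision. We let $K$ grow from step to step, so that there are only $O(\log\log n)$ steps.

\begin{lem}\label{lem:candidates}
Let $\bP$ be $\beta$-separated of dimension $n$ and degree $D$. In $\softO(n^\omega D\beta)$ bit operations one can compute a list of $\softO(nD)$ \emph{candidates}, of modulus at most $2$ and with $O(\beta)$ bits each, such that w.h.p.\ every eigenvalue of $\bP$ is within $2^{-3\beta}$ of a candidate.
\end{lem}

\begin{proof}
We construct $\beta_j$-separated matrices $\bP_j$ of dimension $m_j$ and degree $D_j$, starting from $\bP_0=\bP$. While $m_j>1$, put
\[
K_j=\max\big(2,(n/m_j)^{(\omega-2)/2}\big),\qquad m_{j+1}=\max(1,\lfloor m_j/K_j\rfloor).
\]
Apply Lemma \ref{lem:compress} with $k=m_{j+1}$, and apply Lemma \ref{lem:separate} to its output to obtain $\bP_{j+1}$. We may take $\beta_{j+1}\ge2\beta_j$.

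Every step other than the first and the last multiplies $\log(n/m_j)$ by at least $\omega/2>1$. So we reach $m_J=1$ after $J=O(\log\log(4n))$ steps. For an absolute constant $C$ we have
\[
D_j\le C^j(n/m_j)D,\qquad\beta_j\le C^j(n/m_j)\beta ,
\]
and $C^J=\softO(1)$. Since $m_j/m_{j+1}\le2K_j$ and $K_j^2\le4(n/m_j)^{\omega-2}$, step $j$ costs
\[
\softO(K_j^2\,m_j^\omega D_j\beta_j)=\softO\big(K_j^2\,(n/m_j)^{2-\omega}\,n^\omega D\beta\big)=\softO(n^\omega D\beta).
\]

Make the scalar polynomial $\bP_J$ monic. It has modulus at least $2^{-O(\beta_J)}$ on the circles of radius $2^{-4\beta_J}$ about its roots. By Rouch\'e's theorem, Theorem \ref{thm:pan} with $p=O(\beta_J)$ gives $D_J$ candidates for $\bP_J$. This costs $\softO(D_J\beta_J)=\softO(n^2D\beta)$.

It remains to turn candidates for $\bP_{j+1}$ into candidates for $\bP_j$. Let $a$ and $r$ be as in Lemma \ref{lem:separate}. Discard the candidates $y$ with $|y|<r/4$. Map the others to $a+r/y$, round to within $2^{-4\beta_j}$, and discard values of modulus greater than $2$. An eigenvalue of $\bP_j$ is within $2^{-4\beta_j}$ of $a+r/y_0$ for some eigenvalue $y_0$ of $\bP_{j+1}$, and then $|y_0|\ge r/3$. The candidate near $y_0$ is mapped to within $(12/r)2^{-3\beta_{j+1}}\le2^{-4\beta_j}$ of $a+r/y_0$. The three errors sum to less than $2^{-3\beta_j}$.
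\end{proof}

\subsection{Recovering the eigenvectors}

We use the candidates to plan a recursive division of the spectrum. The choice of circles follows the separator construction of Har-Peled \cite{HP}.

\begin{lem}\label{lem:tree}
Let $\bP$ and its candidates be as in Lemma \ref{lem:candidates}. In $\softO(nD\beta)$ bit operations one can construct, w.h.p., a binary tree of height $h=O(\ell)$ with the following properties. The root holds all candidates and all eigenvalues. Each internal node has a circle $|z-c|=\rho$, with $|c|\le2$ and $2^{-\beta-3}\le\rho\le8$, and passes what lies inside and outside the circle to its two children. Moreover:
\begin{enumerate}
\item a node with $s$ candidates holds at most $s$ eigenvalues, and a leaf holds at most one eigenvalue;
\item every eigenvalue $\lambda$ at an internal node with $s$ candidates satisfies $\big||\lambda-c|/\rho-1\big|\ge1/(8s+8)$.
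\end{enumerate}
\end{lem}

\begin{proof}
A node without candidates is a leaf. At a node with $s\ge1$ candidates, choose one of them at random as $c$. Let $\rho_1$ be the least radius for which the closed disk about $c$ contains at least $\lceil s/100\rceil$ candidates, and let $\rho_0=\max(\rho_1,2^{-\beta-3})$. Divide $(\rho_0,2\rho_0)$ into $s+1$ equal open intervals. One of them contains no distance from $c$ to a candidate, and we take its midpoint as $\rho$. At most $0.99s$ candidates lie outside the circle. If $\rho_0=2^{-\beta-3}$, make the inner child a leaf. Its disk has diameter less than $2^{-\beta}$, so it holds at most one eigenvalue. Otherwise accept the circle if at most $0.64s$ candidates lie inside, and try again if not.

Consider a smallest disk containing at least $\lceil s/100\rceil$ candidates, and let $\rho_*$ be its radius. With probability at least $1/100$ it contains $c$, and then $\rho_1\le2\rho_*$. If $\rho_0=\rho_1$, the inside of our circle is then covered by $64$ squares of side $\rho_*$. By minimality each square contains fewer than $s/100$ candidates, so the circle is accepted. Thus $O(\ell)$ trials per node suffice w.h.p., and the height and cost are as stated.

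Assign to each eigenvalue a candidate within $2^{-3\beta}$ of it. Different eigenvalues get different candidates. The candidates at a node are at distance at least $\rho_0/(2s+2)\ge2\cdot2^{-3\beta}$ from its circle. So each eigenvalue follows its candidate down the tree, and it stays at distance at least $\rho_0/(4s+4)$ from the circle. This proves (1) and (2).
\end{proof}

\begin{thm}\label{thm:separated}
Let $\bP$ be $\beta$-separated of dimension $n$ and degree $D$. With high probability, all its eigenvalues and corresponding unit eigenvectors can be computed to within $2^{-3\beta}$ in $\softO(n^\omega D\beta)$ bit operations.
\end{thm}

\begin{proof}
Compute the candidates and the tree. Then draw new $n\times n$ Gaussian matrices $\bX$ and $\bZ$ of degree $D-1$. At a node with $s\ge1$ candidates, whose eigenvalues have index set $S$, put
\[
k=\min(n,s),\qquad L=\lceil4s/k\rceil .
\]
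Neither number increases from a node to its children. At this node, let $u_i$ and $w_i$ denote the first $k$ coordinates of the vectors \eqref{eq:uw}. Let $\cU$ and $\cW$ be their Krylov matrices with $L$ blocks and with columns indexed by $S$.

For $i\in S$ we have $\prod_{j\in S\setminus\{i\}}|\lambda_i-\lambda_j|\ge2^{-O(k\beta)}$. This follows from Lemma \ref{lem:product} if $k=n$, and from the separation of the eigenvalues if $k=s$. Also $L=\softO(D)$. By Lemma \ref{lem:krylov} there is $\alpha=\softO(\beta)$, with $\alpha\ge\beta$, such that w.h.p.\ $\cU$ and $\cW$ have left inverses of norm at most $2^\alpha$ at every node with $S\neq\emptyset$.

For a function $f$ on $S$ define
\[
T_j^f=\sum_{i\in S}f_i\,\lambda_i^j\begin{bmatrix}u_i\\v_i\end{bmatrix}w_i^T\in\CC^{(k+n)\times k}.
\]
A node at depth $t$ receives approximations of $T_j^1$ for $0\le j<(h-t+3)L$. At the root these come from Lemma \ref{lem:moments}, with an error $2^{-p}$ to be chosen below.

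\emph{Division.} Suppose $|f_i|$, $|g_i|$ and $1/|g_i|$ are at most $2^{O(\alpha)}$, and that we have approximations of $T_j^f$ and $T_j^g$ for $j<2L$. Their top $k$ rows give the block Hankel system
\[
\cU\diag(g)\,\cW^T\,Q=\cU\diag(f)\,W^T ,
\]
where $W$ has columns $w_i$. View the blocks of $Q$ as the coefficients of $\mathbf{Q}(x)=\sum_{l<L}Q_lx^l$. The system says that
\begin{equation}\label{eq:divide}
w_i^T\mathbf{Q}(\lambda_i)=(f_i/g_i)\,w_i^T\qquad(i\in S).
\end{equation}
The bound for $\cW$ shows that it has a solution of norm $2^{O(\alpha)}$. Suppose all the data, including the $T^1_j$, have error at most $\epsilon$. Lemma \ref{lem:consistent} yields a $Q$ of norm $2^{O(\alpha)}$ with residual at most $2^{O(\alpha)}\epsilon$. By the bound for $\cU$, this $Q$ satisfies \eqref{eq:divide} to within $2^{O(\alpha)}\epsilon$. Therefore
\[
\Big\|\sum_{l<L}T^1_{j+l}\,Q_l-T_j^{f/g}\Big\|\le2^{O(\alpha)}\epsilon .
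\]
One polynomial matrix product thus gives $T_j^{f/g}$ for $j<(h-t+2)L$, with error $2^{O(\alpha)}\epsilon$. If $S$ is empty, all moments vanish and the same conclusion holds.

\emph{Splitting.} At an internal node put $\xi_i=(\lambda_i-c)/\rho$, and define
\[
f_i^{(0)}=\frac{\rho+(\lambda_i-c)}{\rho-(\lambda_i-c)},\qquad f^{(e+1)}=\frac12\Big(f^{(e)}+\frac1{f^{(e)}}\Big),\qquad\text{so that}\qquad f_i^{(e)}=\frac{1+\xi_i^{2^e}}{1-\xi_i^{2^e}} .
\]
The moments of the numerator and denominator of $f^{(0)}$ are linear combinations of $T^1_j$ and $T^1_{j+1}$. By Lemma \ref{lem:tree}, this denominator has modulus at least $2^{-O(\beta)}$, and $|f_i^{(e)}|^{\pm1}=O(s)$ for all $e$. So each iterate takes one division. After $O(\log(sp))$ steps, $f_i^{(e)}$ is within $2^{-p}$ of $1$ if $\lambda_i$ is inside the circle, and within $2^{-p}$ of $-1$ otherwise. The data for the two children are submatrices of $(T_j^1\pm T_j^{f^{(e)}})/2$.

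\emph{Leaves.} Along a path of the tree the error grows by a factor $2^{O(\alpha h(\ell+\log p))}$. For any constant $C$, some $p=\softO(\beta)$ therefore makes the error at the leaves at most $2^{-C\beta}$. At a leaf that has candidates, take the last $n$ entries of the first columns of $T_0^1$ and $T_1^1$. If the leaf holds no eigenvalue, both vectors are zero. If it holds $\lambda_i$, they are $\theta_iv_i$ and $\lambda_i\theta_iv_i$, where $\theta_i$ is the first coordinate of $w_i$. This is a complex normal variable of variance at least $\|y_i\|^2$, and $\|y_i\|\ge2^{-O(\beta)}$ by \eqref{eq:laurent}. So w.h.p.\ $|\theta_i|\ge2^{-O(\beta)}$. For $C$ large we can tell the two cases apart, and read off $\lambda_i$ and a unit multiple of $v_i$ to the required accuracy.

\emph{Cost.} A division costs $\softO((n/k)\,k^\omega Lp)=\softO(nk^{\omega-2}s\beta)$, which is $\softO(n^{\omega-1}s\beta)$. The values of $s$ on one level of the tree sum to $\softO(nD)$. The total is $\softO(n^\omega D\beta)$.
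\end{proof}

\subsection{The algorithm and its cost}\label{sec:cost}

Separated matrices need $\beta\ge D\ell$. For this reason Algorithm \ref{alg:eig} first uses Theorem \ref{thm:moroz} to replace the input by local approximations of small degree.

\begin{algorithm}[t]
\caption{$\mathrm{Eigenpairs}(\bF,b)$}\label{alg:eig}
\begin{algorithmic}[1]
\REQUIRE $\bF\in\CC[x]^{n\times n}$ of degree at most $d$, with $\|\bF\|\le1$.
\ENSURE W.h.p., all eigenpairs of a matrix of degree $d$ within $2^{-b}$ of $\bF$.
\STATE $\tF:=\bF+2^{-b-2\ell-1}\bE$ with $\bE$ Gaussian of degree $d$; \ $p:=c_1(b+\ell)$ for a large constant $c_1$.
\STATE Apply Theorem \ref{thm:moroz} to the entries of $\tF/2$, and double the results, to get $\bP_j(x)\approx\tF(c_j+\rho_jx)$.
\STATE For each $j$, apply Lemma \ref{lem:separate} to $\bP_j$ and Theorem \ref{thm:separated} to the result. Undo the substitution of Lemma \ref{lem:separate} to get pairs $(x,v)$.
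\STATE Keep the pairs $(z,v)$, where $z=c_j+\rho_jx$, with $|x|\le1+1/d$ and $|z|\le1$.
\STATE Keep one pair from each group whose values $z$ agree to within $2^{-p/2}$.
\STATE Repeat steps 2--5 for $x^d\,\tF(1/x)$, and invert the values found.
\RETURN the pairs from steps 5 and 6.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $n,d,b\ge1$, and let $\bF\in\CC[x]^{n\times n}$ have degree at most $d$ and $\|\bF\|\le1$. Algorithm \ref{alg:eig} reads $O(b+\log(nd))$ bits of each coefficient and uses $\softO(n^\omega db)$ bit operations. With probability at least $1-1/(10ndb)$ it returns distinct $\lambda_1,\dots,\lambda_{nd}\in\mathbb{Q}(\mathrm{i})$ and nonzero $v_1,\dots,v_{nd}\in\mathbb{Q}(\mathrm{i})^n$ such that, for some $\bG$ of degree $d$ and some $c\ne0$,
\[
\|\bG-\bF\|\le2^{-b},\qquad\det\bG=c\prod_i(x-\lambda_i),\qquad\bG(\lambda_i)v_i=0\quad(1\le i\le nd).
\]
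\end{thm}

\begin{proof}
Put $b'=b+\ell$. With high probability $\|\tF-\bF\|\le2^{-b-1}$, and Lemma \ref{lem:shatter} holds for both $\tF$ and its reversal, with $\kappa=2^{O(b')}$. The constants in the terms $O(b')$ below do not depend on $c_1$.

\emph{Cost.} Step 2 costs $\softO(n^2dp)$ and produces $O(d/D)$ matrices of degree at most $D=\min(d,p+1)$. In step 3 we take $\beta=\Theta(p+D\ell)=\softO(b)$, with $\beta\geq p$. Each matrix then costs $\softO(n^\omega Db)$, for a total of $\softO(n^\omega db)$. Step 5 is done by sorting on real and imaginary parts. If one of the random events fails and this bound is exceeded, we stop the algorithm.

\emph{Accuracy.} Let $\tP_j$ be the perturbation of $\bP_j$ made in Lemma \ref{lem:separate}. The difference $\tP_j(x)-\tF(c_j+\rho_jx)$ has degree at most $d$ and norm $2^{-p+O(b')}$. It is therefore bounded by $2^{-p+O(b')}$ on $|x|\le1+2/d$. In step 3 we discard the values with $|y|<r/4$, as in Lemma \ref{lem:candidates}. The remaining pairs are within $2^{-p}$ of eigenpairs of $\tP_j$, and they include all those with $|x|\le2$.

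A pair $(z,v)$ kept in step 4 thus satisfies $\|\tF(z)v\|\le2^{-p+O(b')}$, with $\|v\|$ close to $1$. By parts (2) and (3) of Lemma \ref{lem:shatter}, $z$ is within $2^{-p+O(b')}$ of an eigenvalue $\lambda$ of $\tF$ in the unit disk. The same two parts bound the constant term of $\tF^{-1}$ at $\lambda$ by $2^{O(b')}$. Applying \eqref{eq:laurent} to $v$ shows that $v$ is within $2^{-p+O(b')}$ of an eigenvector for $\lambda$.

Conversely, let $\lambda$ be an eigenvalue of $\tF$ in the unit disk, and write $\lambda=c_j+\rho_jx_0$ with $|x_0|\le1$. For $c_1$ large, the circle of radius $2^{-p/2}$ about $\lambda$ lies in $|z|\le1-1/(2\kappa)$ and corresponds to points with $|x|\le1+1/(2d)$. On it we have $\smin(\tF)\ge2^{-p/2-O(b')}$. By Rouch\'e's theorem $\tP_j$ has an eigenvalue inside, and this eigenvalue is kept in step 4. The eigenvalues of $\tF$ in the disk are $1/\kappa$ apart, so step 5 leaves exactly one pair for each. Step 6 does the same for the eigenvalues outside the disk. There a computed value $0$ is replaced by $2^{-p}$ before it is inverted.

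\emph{Backward error.} To an eigenpair $(\lambda,v)$ of $\tF$ attach the column $(\lambda^jv)_{0\le j\le d}$ if $|\lambda|<1$, and the column $(\lambda^{j-d}v)_{0\le j\le d}$ if $|\lambda|>1$. Scale the eigenvectors to match the computed ones. Let $\cV$ be the matrix of these $nd$ columns, and let $\widehat\cV$ be formed in the same way from the output. Then $\|\widehat\cV-\cV\|\le2^{-p+O(b')}$. The coefficient matrix $\Phi$ of $\tF$ satisfies $\Phi\cV=0$.

For $|\lambda_i|<1$ take the row \eqref{eq:dual} of $\tF$. For $|\lambda_i|>1$ take the corresponding row of the reversal, with its $d+1$ coefficient blocks in reverse order. Up to the scaling of the eigenvectors, these rows form a left inverse of $\cV$ of norm $2^{O(b')}$. For $c_1$ large, $\widehat\cV$ then also has a left inverse $\widehat\cV^+$ of norm $2^{O(b')}$.

Let $\bG$ have coefficient matrix $\Phi-\Phi\widehat\cV\widehat\cV^+$. Then $\bG(\lambda_i)v_i=0$ for all output pairs, and $\|\bG-\tF\|\le2^{-p+O(b')}$. For $c_1$ large this is less than both $2^{-b-1}$ and $1/\kappa$. Hence $\|\bG-\bF\|\le2^{-b}$, and $\bG(1)$ is invertible. So $\det\bG$ is a nonzero polynomial of degree at most $nd$ with the $nd$ distinct roots $\lambda_i$.

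We have used polynomially many events that hold w.h.p. The probability bound follows by taking $c_0$ large.
\end{proof}

\begin{cor}\label{cor:matrix}
Let $A\in\CC^{n\times n}$ with $\|A\|\le1/2$, and let $b\ge1$. In $\softO(n^\omega b)$ bit operations, and with probability at least $1-1/(10nb)$, one can compute a diagonal $\Lambda$ and an invertible $V$ such that $\|A-V\Lambda V^{-1}\|\le2^{-b}$ and $\|V\|\,\|V^{-1}\|\le2^{O(b+\log n)}$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main} to $(xI-A)/2$ with precision $b+4$, and write $\bG=xG_1-G_0$. The matrix $B=G_1^{-1}G_0$ is within $2^{-b-2}$ of $A$, and the output satisfies $BV=V\Lambda$. All eigenvalues of $B$ lie in the unit disk, so $\widehat\cV$ stacks $V$ and $BV$. The bound on $\widehat\cV^+$ gives the bound on $V^{-1}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that, with randomization and in the sense of normwise backward error, the complete eigenvalue problem for a polynomial matrix can be solved within logarithmic factors of the known bit cost of one product. The reason is that the exchange of dimension for degree, which underlies fast determinant algorithms, extends to precision at the same rate.

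The algorithm is a multiprecision one. It handles numbers of up to $\softO(nb)$ bits when the dimension is small, and we have not tried to reduce the logarithmic factors. It would be interesting to reach the same cost with $\softO(b)$-bit numbers throughout. Unlike the determinant algorithm of \cite{ZL}, ours is not deterministic, and removing the randomness would require explicit choices of both the perturbations and the projections. Finally, our perturbation is complex and unstructured. For real, Hermitian or palindromic input one would like $\bG$ to be of the same kind.

\end{document}
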